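\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,array,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Riemannian Frank--Wolfe on the Sphere:\\
The Optimal Rate over Arbitrary Convex Sets Is $k^{-2}$}
\author{Claude}
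\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known fast rates for the Riemannian Frank--Wolfe method rest on additional
properties of the feasible set or the objective. We ask whether the curvature
of the manifold can replace these properties, and show that on the sphere it
can. Every compact geodesically convex set without antipodal points satisfies
a scaling inequality whose modulus is the Frank--Wolfe gap itself. This leads
to a momentum method with open-loop damping, one gradient and one oracle call
per iteration. On a sphere of curvature $\kappa$, its last iterate has error
$O(L/(\kappa k^2))$ for every $L$-smooth geodesically convex objective. The
constant depends only on $\sqrt\kappa D$, where $D$ bounds the diameter of the
set. We also prove matching lower bounds for deterministic methods. In constant
curvature $\kappa$ with $-1\le\kappa D^2\le\pi^2/4$, the optimal
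dimension-free error after $k$ oracle calls has order
$LD^2/\bigl(k(1+\max\{\kappa,0\}D^2k)\bigr)$. Thus the classical $1/k$ barrier
holds in flat and hyperbolic space and fails in positive curvature.
\end{abstract}

\noindent\textbf{Keywords:} Riemannian optimization, Frank--Wolfe method,
acceleration, spherical convexity, oracle complexity

\noindent\textbf{MSC Classification:} 90C25, 90C60, 52A55

\section{Introduction}\label{sec:intro}

The Riemannian Frank--Wolfe (RFW) method minimizes a smooth geodesically
convex function over a compact convex set $\X$. It accesses $\X$ through an
oracle that maximizes $z\mapsto\ip{w}{\Log_xz}$. Weber and Sra~\cite{WS}
proved the rate $O(LD^2/k)$. In Euclidean space, no method based on this
oracle has a better dimension-free rate~\cite{Jaggi,Lan}.

Faster rates have therefore been sought under additional conditions. In
Euclidean space, strong convexity of both the set and the objective gives
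$O(k^{-2})$ for Frank--Wolfe~\cite{GH}, and the optimal order for that class
is now known to be $k^{-4}$~\cite{GL,Pokutta}. Abernethy et al.~\cite{ALLW}
obtained $O(k^{-2})$ for strongly convex objectives over sets whose squared
gauge is strongly convex. On manifolds, Scieur et al.~\cite{Scieur} proved
linear convergence from a Riemannian scaling inequality and a lower bound on
the gradient norm. Chen~\cite{Chen} showed that the open-loop step $a/(k+a)$
gives $O(k^{-a})$ under the same conditions, and gave a second fast rate based
on error bounds and directional scaling. Chen and Fukuda~\cite{CF} proposed a
Riemannian conditional gradient method with momentum, without a convergence
analysis. Accelerated gradient methods on the sphere are also
known~\cite{MR,KY}, but they do not treat general constraints through the RFW
oracle.

Our question comes from an example in~\cite[Proposition~5.5]{Chen}: a ball of
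radius $R<\pi/2$ in the unit sphere satisfies the scaling inequality with
$\alpha_R=\frac12\cot R$. This constant is half the curvature of the boundary,
and it tends to zero as the boundary becomes totally geodesic. Does the
curvature of the sphere itself contribute anything when the boundary
contributes nothing? In particular, is $1/k$ still the right rate for a
general convex subset of the sphere, such as a polytope?

We show that the right rate is $1/k^2$. There are three steps.

First, for every convex subset of the unit sphere with diameter at most
$D<\pi$, an oracle solution $v$ for the direction $w$ satisfies
\[
 \ip{w}{v-u}\ \ge\ \frac13\Bigl(\frac{\sin D}{D}\Bigr)^2\ip wv\,\norm{v-u}^2
 \qquad\text{for all }u\in\Log_x\X
\]
(Theorem~\ref{thm:scaling}). The factor $\norm w$ in the usual scaling
inequality is replaced by the gap $\ip wv$.

Second, this weaker modulus suffices for acceleration. Theorem~\ref{thm:rate}
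gives $O(k^{-2})$ under convexity and smoothness alone. To our knowledge, the
best previous bound under these assumptions was $O(1/k)$.

Third, Theorem~\ref{thm:minimax} determines the optimal rate of deterministic
methods in constant curvature, including its dependence on $\kappa$. The
exponent is $2$ for $\kappa>0$, even for well-conditioned strongly convex
objectives, and it is $1$ for $\kappa\le0$. Table~\ref{tab:rates} compares
these statements with earlier ones.

Several ingredients are borrowed. Scaling the oracle output by the oracle
value is the squared-gauge device of~\cite{ALLW}; see also~\cite{LG}. The
look-ahead gradient is Nesterov's~\cite{Nesterov}. Our Lyapunov function
follows the damped-motion view of acceleration~\cite{SBC}, with a nonquadratic
kinetic energy as in~\cite{Maddison}. A qualitative precursor of
Theorem~\ref{thm:scaling} is the result of Kohli and Rabin~\cite{KR} that
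radial contraction preserves spherical convexity. The lower bounds use a
resisting oracle~\cite{NY} and the sparsity argument of~\cite{Jaggi,Lan}, with
a hard set that shrinks with the horizon as in~\cite{GL}.

\begin{table}[htbp]
\centering\footnotesize
\caption{Primal error after $k$ oracle calls for a smooth convex objective on a
compact convex set. Entries with $\Theta$ are optimal dimension-free rates.}
\label{tab:rates}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.29\textwidth}
>{\raggedright\arraybackslash}p{0.38\textwidth}
>{\raggedright\arraybackslash}p{0.27\textwidth}@{}}
\toprule
Geometry and source & Further conditions & Rate\\
\midrule
Euclidean \cite{Jaggi,Lan} & none & $\Theta(LD^2/k)$\\
Euclidean \cite{ALLW} & strongly convex $f$ and squared gauge & $O(k^{-2})$\\
Euclidean \cite{GL,Pokutta} & strongly convex $f$ and $\X$ & $\Theta(k^{-4})$\\
Riemannian \cite{WS} & none & $O(LD^2/k)$\\
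Riemannian \cite{Scieur} & set scaling; nonvanishing gradient & linear\\
Riemannian, open loop \cite{Chen} & set scaling; nonvanishing gradient & $O(k^{-a})$\\
Riemannian, open loop \cite{Chen} & error bound with exponent $\theta$;
 directional scaling & $O(k^{-1/(1-\theta)})$\\
\midrule
Sphere (this paper) & none & $\Theta(L\min\{\frac{D^2}k,\frac1{\kappa k^2}\})$\\
Hyperbolic space (this paper) & none & $\Theta(LD^2/k)$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setting} fixes notation, and Section~\ref{sec:geometry}
proves the scaling inequality. Section~\ref{sec:algorithm} presents the method
and its rate. Section~\ref{sec:lower} contains the lower bounds, and
Section~\ref{sec:conclusion} lists what remains open. A scalar estimate is
deferred to the appendix.

\section{Problem setting and the oracle on the sphere}\label{sec:setting}

Until Section~\ref{sec:lower}, the manifold is the unit sphere
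$\mathbb S^{n-1}\subset\R^n$, with distance $d$ and tangent spaces
$T_x=x^\perp$. All inner products are those of $\R^n$. Let $\X$ be nonempty,
compact and geodesically convex, with diameter at most $D\in(0,\pi)$. Put
\[
 \omega(t):=\frac t{\sin t}\quad(0<t<\pi),\qquad \omega(0):=1,\qquad
 \Omega:=\omega(D).
\]
The function $\omega$ is increasing. Since $\sin D\le\min\{1,\pi-D\}$,
\begin{equation}\label{eq:Omega}
 \Omega\ge\max\{1,D\},\qquad D^2=\Omega D\sin D\le\tfrac52\Omega .
\end{equation}
From $\sin t-t\cos t=\int_0^ts\sin s\,ds$ we also get
\begin{equation}\label{eq:logomega}
 0\le\frac{\omega'(t)}{\omega(t)}=\frac{\sin t-t\cos t}{t\sin t}
 \le\omega(t)\min\Bigl\{\frac12,\frac t3\Bigr\}.
\end{equation}
For $\norm v<\pi$ we have $\Exp_xv=\cos(\norm v)\,x+v/\omega(\norm v)$. The
map $\Exp_x$ is $1$-Lipschitz, and
\begin{equation}\label{eq:log}
 \ip w{\Log_xz}=\omega(d(x,z))\ip wz\qquad(x,z\in\X,\ w\in T_x).
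\end{equation}

We minimize over $\X$ a function $f$ that is differentiable near $\X$. Fix a
minimizer $x^\star$ and write $h(x):=f(x)-f(x^\star)$. The only hypothesis on
$f$ is the first-order form of the standing assumption in~\cite{Chen}.

\begin{assumption}[Geodesic convexity and smoothness]\label{ass}
There is $L>0$ such that, for all $x,z\in\X$,
\begin{equation}\label{eq:model}
 0\le f(z)-f(x)-\ip{\grad f(x)}{\Log_xz}\le\frac L2d(x,z)^2 .
\end{equation}
\end{assumption}

For $x\in\X$ and $w\in T_x$, define
\[
 \V(x):=\Log_x\X,\qquad G(x,w):=\max_{v\in\V(x)}\ip wv,\qquad
 \A(x,w):=\operatorname*{arg\,max}_{v\in\V(x)}\ip wv .
\]
An \emph{oracle call} at $(x,w)$ returns an element of $\A(x,w)$. Since
$0\in\V(x)$, we have $G\ge0$. When $G(x,w)=0$, our algorithm replaces the
returned vector by $0$. The Frank--Wolfe gap at $x$ is $G(x,-\grad f(x))$.

\section{A scaling inequality for every spherical convex set}
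\label{sec:geometry}

We first characterize oracle solutions by supporting hemispheres. Let
$x\in\X$ and $0\ne v\in\V(x)$. Put $\ell:=\norm v$,
$\gamma(s):=\Exp_x(sv/\ell)$ and $z:=\gamma(\ell)$. Each $w\in T_x$ has a
unique decomposition
\begin{equation}\label{eq:decomp}
 w=w^\perp+\nu\,\omega(\ell)\,\dot\gamma(0),\qquad w^\perp\perp x,v,
 \qquad\text{and then}\quad\ip wv=\nu\,\ell\,\omega(\ell).
\end{equation}
We call $\xi:=w^\perp+\nu\dot\gamma(\ell)\in T_z$ the \emph{normal} of
$(x,v,w)$.

For $u\in T_x$ with $\norm u<\pi$, let $\chi(u):=\norm u\cot\norm u$, with
$\chi(0)=1$. On $(-\pi,\pi)$ we have
$t\cot t=1-t^2/3-\sum_{j\ge2}c_jt^{2j}$ with all $c_j>0$. Hence
$\chi+\frac13\norm\cdot^2$ is concave, and
\begin{equation}\label{eq:bregman}
 B(u,v):=\chi(v)+\ip{\nabla\chi(v)}{u-v}-\chi(u)\ \ge\ \tfrac13\norm{u-v}^2 .
\end{equation}

\begin{lemma}\label{lem:normal}
With this notation, every $u\in\V(x)$ satisfies
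\begin{equation}\label{eq:identity}
 \ip w{v-u}=\frac{\ip wv}{\omega(\ell)^2}\,B(u,v)
 -\omega(\norm u)\ip\xi{\Exp_xu}.
\end{equation}
If $\ip wv>0$, then $v\in\A(x,w)$ if and only if $\ip\xi{z'}\le0$ for all
$z'\in\X$.
\end{lemma}

\begin{proof}
We have $\omega(\norm u)\Exp_xu=u+\chi(u)x$ and
$\dot\gamma(\ell)=\cos\ell\,\dot\gamma(0)-\sin\ell\,x$. Therefore
\[
 \psi(u):=\omega(\norm u)\ip\xi{\Exp_xu}=\ip\xi u-\nu\sin\ell\;\chi(u)
 \qquad(u\in T_x,\ \norm u<\pi).
\]
Since $\xi\perp z$, we have $\psi(v)=0$. Since
$\nabla\chi(v)=(\cot\ell-\ell/\sin^2\ell)\dot\gamma(0)$,
\[
 \nabla\psi(v)=w^\perp+\nu\cos\ell\,\dot\gamma(0)
 -\nu\bigl(\cos\ell-\omega(\ell)\bigr)\dot\gamma(0)=w .
\]
Thus $\psi(u)=\ip w{u-v}+\nu\sin\ell\,B(u,v)$. This is \eqref{eq:identity},
because $\nu\sin\ell=\ip wv/\omega(\ell)^2$.

If $\ip wv>0$ and $\ip\xi\cdot\le0$ on $\X$, the right side of
\eqref{eq:identity} is nonnegative, so $v\in\A(x,w)$. Conversely, let
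$v\in\A(x,w)$ and $z'\in\X$. By convexity of $\X$, the smooth curve
$u(t):=\Log_x\bigl((z+tz')/\norm{z+tz'}\bigr)$ lies in $\V(x)$ for $t\ge0$. It
starts at $v$, and
$\psi(u(t))=t\,\omega(\norm{u(t)})\ip\xi{z'}/\norm{z+tz'}$. Differentiating at
$t=0$ gives $\omega(\ell)\ip\xi{z'}=\ip w{\dot u(0)}\le0$.
\end{proof}

\begin{theorem}[Gap-scaling inequality]\label{thm:scaling}
For all $x\in\X$, $w\in T_x$, $v\in\A(x,w)$ and $u\in\V(x)$,
\begin{equation}\label{eq:scaling}
 \ip w{v-u}\ \ge\ \frac{G(x,w)}{3\Omega^2}\,\norm{v-u}^2 .
\end{equation}
\end{theorem}

\begin{proof}
If $G(x,w)=0$, this is the optimality of $v$. Otherwise $v\ne0$, and the claim
follows from Lemma~\ref{lem:normal}, \eqref{eq:bregman} and
$\omega(\ell)\le\Omega$.
\end{proof}

\begin{remark}[Flat faces]\label{rem:triangle}
Let $\X$ be a nondegenerate triangle with vertex $x$. Let $z$ be any point of
the opposite side, and choose $w$ so that $\xi$ is the outer normal of that
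side. If $\Exp_xu$ lies on the same side, the last term of
\eqref{eq:identity} vanishes. Shrinking the triangle shows that the constant
$\frac13$ in \eqref{eq:scaling} cannot be increased. Moreover, $\Log_xz$ is
the only oracle solution for this $w$, so the spherical oracle on a polytope
is not a search over vertices. In a Euclidean triangle the whole side would be
optimal, and \eqref{eq:scaling} would fail with every positive constant.
\end{remark}

The first consequence is a smoothness estimate for $\frac12G(x,\cdot)^2$.

\begin{corollary}\label{cor:smooth}
Let $m,w\in T_x$, $u\in\A(x,m)$ and $v\in\A(x,w)$. Put $\tau:=G(x,m)$ and
$\eta:=G(x,w)$. Then
\[
 \tfrac12\eta^2\le\tfrac12\tau^2+\ip{w-m}{\eta v}
 -\frac{\norm{\eta v-\tau u}^2}{5\Omega^2}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:scaling} at $(x,m)$ gives
$\ip mv\le\tau-\tau\norm{u-v}^2/(3\Omega^2)$. Inserting this into
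$\eta^2=\ip{w-m}{\eta v}+\eta\ip mv$ yields
\[
 \tfrac12\eta^2\le\tfrac12\tau^2+\ip{w-m}{\eta v}-Q,\qquad
 Q:=\tfrac12(\eta-\tau)^2+\frac{\eta\tau}{3\Omega^2}\norm{u-v}^2 .
\]
By $\min\{\eta,\tau\}\le\sqrt{\eta\tau}$, Cauchy--Schwarz and
\eqref{eq:Omega},
\[
 \norm{\eta v-\tau u}^2
 \le\bigl(D|\eta-\tau|+\min\{\eta,\tau\}\norm{u-v}\bigr)^2
 \le(2D^2+3\Omega^2)Q\le5\Omega^2Q.\qedhere
\]
\end{proof}

The second consequence is a way to carry $w$ to the next iterate without
changing the oracle endpoint. Let $v\in\A(x,w)$ and $\eta:=G(x,w)<1$. If
$\eta>0$, use \eqref{eq:decomp} to define
\begin{equation}\label{eq:transport}
 \T w:=w^\perp+\nu\,\omega\bigl((1-\eta)\ell\bigr)\,\dot\gamma(\eta\ell).
\end{equation}
If $\eta=0$, take $v=0$ and $\T w:=w$.

\begin{lemma}\label{lem:transport}
Let $x^+:=\Exp_x(\eta v)$ and $z:=\Exp_xv$. Then $\T w\in T_{x^+}$, and
\[
 \Log_{x^+}z\in\A(x^+,\T w),\qquad G(x^+,\T w)\le\eta,\qquad
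 \norm{\T w-w}\le\tfrac32\Omega\eta^2 .
\]
\end{lemma}

\begin{proof}
The case $\eta=0$ is immediate. Let $\eta>0$, so that $\nu>0$. Formula
\eqref{eq:transport} is the decomposition \eqref{eq:decomp} for the triple
$(x^+,\Log_{x^+}z,\T w)$, with the same $w^\perp$ and $\nu$. Hence this triple
has the same normal as $(x,v,w)$. Also
\[
 0<\ip{\T w}{\Log_{x^+}z}=\nu(1-\eta)\ell\,\omega\bigl((1-\eta)\ell\bigr)
 \le\nu\ell\omega(\ell)=\eta .
\]
Applying Lemma~\ref{lem:normal} at $x$ and then at $x^+$ proves the first two
claims. By \eqref{eq:logomega}, the curve
$s\mapsto\omega(\ell-s)\dot\gamma(s)$ has speed at most
$\omega(\ell)(1+\Omega/2)\le\frac32\Omega\,\omega(\ell)$. Integrating over
$[0,\eta\ell]$ gives
$\norm{\T w-w}\le\frac32\Omega\,\eta\,\nu\ell\omega(\ell)=\frac32\Omega\eta^2$.
\end{proof}

\section{RFW with momentum and open-loop damping}\label{sec:algorithm}

\subsection{The method and its rate}

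Algorithm~\ref{alg} keeps the RFW update $x_{k+1}=\Exp_{x_k}(\eta_kv_k)$. The
oracle is applied to a damped sum of negative gradients, and the step size is
the resulting oracle value. The parameters are
\begin{equation}\label{eq:parameters}
 \varepsilon:=\frac1{32\Omega},\quad a:=48\Omega^2,\quad
 k_0:=\frac a\varepsilon=1536\,\Omega^3,\quad
 \theta_k:=\frac a{k+k_0},\quad M:=\frac{6L}{\varepsilon^2}.
\end{equation}

\begin{algorithm}[H]
\caption{RFW with momentum}\label{alg}
\begin{algorithmic}[1]
\Require $x_{\rm in}\in\X$ and the parameters \eqref{eq:parameters}
\State $x_0\gets\Exp_{x_{\rm in}}(v)$ with
 $v\in\A(x_{\rm in},-\grad f(x_{\rm in}))$; \ $m_0\gets0$; \ $u_0\gets0$
\For{$k=0,1,2,\ldots$}
 \State $\tau_k\gets\ip{m_k}{u_k}$; \ $y_k\gets\Exp_{x_k}(\tau_ku_k)$
 \State $w_k\gets m_k-M^{-1}(I-x_kx_k^\top)\grad f(y_k)$
 \State $v_k\in\A(x_k,w_k)$; \ $\eta_k\gets\ip{w_k}{v_k}$
 \State $x_{k+1}\gets\Exp_{x_k}(\eta_kv_k)$
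 \State $u_{k+1}\gets\Log_{x_{k+1}}(\Exp_{x_k}v_k)$; \
  $m_{k+1}\gets(1-\theta_{k+1})\,\T w_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global $O(k^{-2})$ rate]\label{thm:rate}
Suppose Assumption~\ref{ass} holds. Then Algorithm~\ref{alg} has
$\eta_k\in[0,1)$ and $x_k,y_k\in\X$ for every $k\ge0$, and
\begin{equation}\label{eq:rate}
 h(x_k)\le6L\Bigl(\frac{k_0}{k+k_0}\Bigr)^2 .
\end{equation}
\end{theorem}

On a sphere of curvature $\kappa$, rescaling the metric gives \eqref{eq:rate}
with $L$ replaced by $L/\kappa$ and with $\Omega=\omega(\sqrt\kappa D)$. The
theorem covers every ball of radius $R<\pi/2$ considered in~\cite{Chen}, with
no condition on the gradient norm. It applies equally to polytopes and to sets
with empty interior.

\subsection{One-step estimates}

For the rest of this section we replace $f$ by $f/M$. The factor $M^{-1}$ then
disappears from the algorithm, and \eqref{eq:model} holds with the constant
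$\lambda:=\varepsilon^2/6$ in place of $L$. Note that
$\lambda D^2\le2\varepsilon^2$.

The next lemma has two conclusions. The energy $h+\frac12G^2$ almost does not
increase, and each new gradient pushes the momentum toward $x^\star$.

\begin{lemma}\label{lem:step}
Let $0<\theta\le\varepsilon$, $x\in\X$, $m\in T_x$, $u\in\A(x,m)$ and
$\tau:=G(x,m)$. Suppose that
\[
 h(x)\le\theta^2,\qquad\tau\le2\theta,\qquad-\tau u\in\V(x).
\]
Put $y:=\Exp_x(\tau u)$ and $p:=(I-xx^\top)\grad f(y)$. Let $v\in\A(x,m-p)$
and $\eta:=G(x,m-p)$. Then $\eta\le3\varepsilon$, and $x^+:=\Exp_x(\eta v)$
satisfies
\begin{align}
 h(x^+)+\tfrac12\eta^2&\le h(x)+\tfrac12(1+\theta)\tau^2,\label{eq:energy}\\
 -\ip p{x^\star}&\ge\frac{h(x)}{2\Omega}-\frac\Omega2\tau^2.\label{eq:push}
\end{align}
\end{lemma}

\begin{proof}
Write $h$, $h_y$, $h^+$ for the errors at $x$, $y$, $x^+$. Let
$r:=d(x,y)=\tau\norm u$. Then
\[
 r\le2\pi\varepsilon\le\frac1{5\Omega},\qquad
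 \lambda r^2\le2\varepsilon^2\tau^2\le\tfrac12\theta^2 .
\]
Let $P:=\grad f(y)$, $b:=-\ip Px$ and $e:=-\ip P{\Log_yx}=\omega(r)b$. Thus
$p=P+bx$. Inequality \eqref{eq:model} at the base point $y$ gives
\begin{equation}\label{eq:e}
 h_y-h\le e\le h_y-h+\tfrac\lambda2r^2 .
\end{equation}
Adding the upper models at $x$ in the feasible directions $\pm\tau u$ gives
$h_y\le2h+\lambda r^2$. Consequently
\begin{equation}\label{eq:small}
 h_y\le3\theta^2,\qquad|b|\le|e|\le h+\tfrac32\lambda r^2\le2\theta^2 .
\end{equation}

\emph{Step size.} Let $z:=\Exp_xv$. The upper model at $y$ and $h(z)\ge0$ give
$-\ip P{\Log_yz}\le h_y+\lambda D^2/2\le4\varepsilon^2$. By \eqref{eq:log} and
\eqref{eq:small}, it follows that $-\ip pz\le6\varepsilon^2$. Hence
\[
 \eta=\ip mv-\ip pv\le\tau+6\Omega\varepsilon^2\le3\varepsilon .
\]
In particular, $x^+\in\X$.

\emph{Proof of \eqref{eq:energy}.} Put $\rho:=\eta\norm v$,
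$\delta:=\norm{\eta v-\tau u}$ and $r':=d(y,x^+)\le\delta$. The numbers
$r,r',\rho,\delta$ are at most $5\varepsilon D<1$. By \eqref{eq:log},
\[
 \ip p{\eta v}=\omega(\rho)\ip{P+bx}{x^+}=\mu_1\ip P{\Log_yx^+}+\mu_2e,
 \qquad\mu_1:=\frac{\omega(\rho)}{\omega(r')},\quad
 \mu_2:=\frac{\omega(\rho)\cos\rho}{\omega(r)} .
\]
For $t\in[0,1]$ we have $1/\omega(t)\ge1-t^2/6$, $\omega(t)\le1+t^2/5$ and
$1-t^2/2\le\omega(t)\cos t\le1$. Therefore
\[
 1-\frac{\delta^2}6\le\mu_1\le1+\frac{\rho^2}5,\qquad
 0<1-\frac{\rho^2}2-\frac{r^2}6\le\mu_2\le1 .
\]
Since $\rho^2\le2r^2+2\delta^2$, these bounds give
$\mu_1-\mu_2\le2r^2+2\delta^2$. The upper model at $y$ and \eqref{eq:e} now
yield
\begin{align*}
 \ip p{\eta v}
 &\ge\mu_1\bigl(h^+-h_y-\tfrac\lambda2\delta^2\bigr)+\mu_2(h_y-h)\\
 &\ge\bigl(1-\tfrac16\delta^2\bigr)h^+-h-2(r^2+\delta^2)h_y-\lambda\delta^2 .
\end{align*}
By \eqref{eq:small} and \eqref{eq:Omega},
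\[
 2r^2h_y\le6D^2\theta^2\tau^2\le15\Omega\varepsilon\,\theta\tau^2
 \le\tfrac12\theta\tau^2,\qquad 2h_y+\lambda\le7\varepsilon^2 .
\]
Since $1/(5\Omega^2)\ge200\varepsilon^2$, Corollary~\ref{cor:smooth} gives
$\frac12\eta^2+\ip p{\eta v}\le\frac12\tau^2-200\varepsilon^2\delta^2$.
Combining these estimates,
\[
 \bigl(1-\tfrac16\delta^2\bigr)h^++\tfrac12\eta^2
 \le h+\tfrac12(1+\theta)\tau^2-193\,\varepsilon^2\delta^2 .
\]
The right side is at most $4\varepsilon^2$, so $h^+\le6\varepsilon^2$. Hence
$\delta^2h^+/6\le\varepsilon^2\delta^2$, and \eqref{eq:energy} follows.

\emph{Proof of \eqref{eq:push}.} Let
$\sigma:=1/\omega(d(y,x^\star))\in[1/\Omega,1]$. Convexity of $f$ and
\eqref{eq:log} give $-\ip P{x^\star}\ge\sigma h_y$. With \eqref{eq:e}, we
obtain
\[
 -\ip p{x^\star}\ge\frac h\Omega-\frac\lambda2r^2+Z,\qquad
 Z:=\sigma e-b\ip x{x^\star}.
\]
Suppose first that $e\ge0$, so that $0\le b\le e$. Since
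$\cos t\le1/\omega(t)$ on $[0,\pi)$, we have
$\ip x{x^\star}\le\ip y{x^\star}+r\le\sigma+r$. Then \eqref{eq:small} gives
\[
 Z\ge-re\ge-\frac h{5\Omega}-\lambda r^2 .
\]
Suppose next that $e<0$, so that $Z\ge2e$. The direction $4\Omega\tau u$ lies
in $\V(x)$ because $4\Omega\tau\le\frac14$. The upper model in this direction
gives $0\le h+4\Omega\ip{\grad f(x)}{\tau u}+8\Omega^2\lambda r^2$. Using
\eqref{eq:e} and convexity,
\[
 -e\le h-h_y\le-\ip{\grad f(x)}{\tau u}\le\frac h{4\Omega}+2\Omega\lambda r^2 .
\]
In both cases $-\ip p{x^\star}\ge h/(2\Omega)-5\Omega\lambda r^2$. Finally,
$5\lambda r^2\le10\varepsilon^2\tau^2\le\frac12\tau^2$.
\end{proof}

\subsection{Proof of the rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Write $h_k:=h(x_k)$ and $t_k:=\theta_k/(8\Omega)$. Set $q_0:=s_0:=0$, and for
$k\ge1$ set $q_k:=\eta_{k-1}$ and $s_k:=\ip{w_{k-1}}{x^\star}$. By
\eqref{eq:log}, oracle optimality and $\eta_{k-1}\ge0$, we have $s_k\le q_k$.
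Hence
\begin{equation}\label{eq:V}
 V_k:=h_k+\tfrac12q_k^2-t_ks_k+t_k^2\ \ge\ h_k+\tfrac14q_k^2 .
\end{equation}
We prove by induction that $\eta_i<1$ for all $i<k$ and that
$V_k\le\theta_k^2$.

The initial full step gives $h_0\le\lambda D^2/2$, by \eqref{eq:model} and
oracle optimality. Thus
$V_0\le(\pi^2/12+1/64)\varepsilon^2\le\varepsilon^2=\theta_0^2$.

Assume the claim at index $k$. Then
\[
 u_k\in\A(x_k,m_k),\qquad\tau_k=G(x_k,m_k)\le(1-\theta_k)q_k,\qquad
 \ip{m_k}{x^\star}\ge(1-\theta_k)s_k-\tfrac32\Omega q_k^2 .
\]
These relations are trivial for $k=0$ and follow from
Lemma~\ref{lem:transport} for $k\ge1$. Also $-\tau_ku_k\in\V(x_k)$. Indeed,
for $k\ge1$ we have $\tau_k\norm{u_k}\le\eta_{k-1}\norm{v_{k-1}}$, so
$\Exp_{x_k}(-\tau_ku_k)$ lies on the segment from $x_k$ to $x_{k-1}$. By
\eqref{eq:V}, $h_k\le\theta_k^2$ and $\tau_k\le q_k\le2\theta_k$.

Lemma~\ref{lem:step} therefore applies with $\theta=\theta_k$. It gives
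$\eta_k<1$. Since $(1+\theta_k)(1-\theta_k)^2\le1-\theta_k$, it also gives
\begin{align}
 h_{k+1}+\tfrac12q_{k+1}^2&\le h_k+\tfrac12(1-\theta_k)q_k^2,\label{eq:rec1}\\
 s_{k+1}&\ge(1-\theta_k)s_k+\frac{h_k}{2\Omega}-2\Omega q_k^2 .\label{eq:rec2}
\end{align}
Lemma~\ref{lem:sequence} now yields $V_{k+1}\le\theta_{k+1}^2$, which
completes the induction. For the original objective, $h(x_k)\le M\theta_k^2$,
and this is \eqref{eq:rate}.
\end{proof}

\section{Lower bounds and the optimal rate in constant curvature}
\label{sec:lower}

Let $\mathcal M_\kappa$ be a complete simply connected manifold of constant
curvature $\kappa$ and arbitrary finite dimension. An \emph{instance} consists
of a compact convex set $\X\subset\mathcal M_\kappa$ of diameter at most $D$,
a point $x_{\rm in}\in\X$, a function $f$ on $\mathcal M_\kappa$ that
satisfies \eqref{eq:model} on $\X$, and a rule for selecting oracle answers.

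A \emph{method} is deterministic. It knows $\kappa$, $L$, $D$, $x_{\rm in}$
and the whole function $f$, but it learns about $\X$ only from oracle calls.
Its query directions are arbitrary. Its base points and its output must belong
to $\X$ on every instance. Let $\mathcal E_k(\kappa,L,D)$ be the infimum, over
methods that make at most $k$ calls, of the worst-case error of the output.

\begin{theorem}[Optimal rate]\label{thm:minimax}
There are absolute constants $c,C>0$ such that, whenever $k\ge1$ and
$-1\le\kappa D^2\le\pi^2/4$,
\[
 \frac{c\,LD^2}{k(1+\kappa_+D^2k)}\le\mathcal E_k(\kappa,L,D)
 \le\frac{C\,LD^2}{k(1+\kappa_+D^2k)},\qquad\kappa_+:=\max\{\kappa,0\}.
\]
The upper bound is attained with one gradient evaluation per oracle call. The
number $\pi^2/4$ may be replaced by any number below $\pi^2$, on which $C$
then depends.
\end{theorem}

We begin by recording where a method can move.

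\begin{lemma}\label{lem:hull}
Each base point and the output of a method lie in the geodesic convex hull $H$
of $x_{\rm in}$ and the endpoints $\Exp_xv$ of the earlier answers.
\end{lemma}

\begin{proof}
By induction, $H$ contains the earlier base points. Since $H\subseteq\X$
contains the earlier endpoints, the earlier answers remain valid when $\X$ is
replaced by $H$. The method makes the same next choice on that instance, and
the choice must be feasible there.
\end{proof}

\subsection{Positive curvature}

By Remark~\ref{rem:triangle}, the spherical oracle need not return a vertex,
so the Euclidean simplex argument does not apply. We use a polytope that
slightly favors coordinates of small index. If the polytope is small enough,
this preference outweighs the effect of curvature, and each call reveals at
most one new coordinate.

\begin{proposition}\label{prop:sphere}
Let $\kappa=1$, $k\ge0$ and $n\ge17(k+1)$. For every method that makes at most
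$k$ calls, there is an instance in $\mathbb S^{n-1}$ on which its error is at
least
\[
 2^{-14}L\min\Bigl\{\frac{D^2}{k+1},\frac1{(k+1)^2}\Bigr\}.
\]
In this instance $\X$ is a polytope, and $f$ is $(L/2)$-strongly geodesically
convex on $\X$.
\end{proposition}

\begin{proof}
Put $N:=16(k+1)$, $R:=\min\{D/2,\,1/(32\sqrt{k+1})\}$ and $c_i:=2-i/N$. Define
\[
 K:=\Bigl\{y\in\R^N:\norm y_1\le1,\ \sum_{i=1}^Nc_iy_i\ge1\Bigr\},\qquad
 K_j:=\{y\in K:y_i=0\text{ for }i>j\}.
\]
For orthonormal vectors $o,E_1,\dots,E_N\in\R^n$, let
\[
 z(y):=\frac{o+R\sum_iy_iE_i}{\sqrt{1+R^2\norm y^2}},\qquad
 \X:=z(K),\qquad x_{\rm in}:=z(e_1),\qquad f:=\frac L2d(\cdot,o)^2 ,
\]
where $e_i$ are the coordinate vectors of $\R^N$. The map $z$ is $R$-Lipschitz
and sends segments to geodesic segments. Thus $\X$ is a convex polytope within
distance $R$ of $o$, and its diameter is at most $2R\le D$. At distance
$t\le R$ from $o$, the Hessian of $f$ has eigenvalues $L$ and
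$Lt\cot t\in[L/2,L]$.

\emph{Claim.} Let $j\le k$, $\bar y\in K_j$ and $x=z(\bar y)$. Let $w\in T_x$
be orthogonal to $E_i$ for all $i>j$. Then $J(y):=\ip w{\Log_xz(y)}$ has a
maximizer over $K$ that belongs to $K_{j+1}$.

Put $\bar w_i:=\ip w{E_i}$. From \eqref{eq:log} and $w\perp x$,
\begin{equation}\label{eq:J}
 J(y)=R\,\Lambda(y)\ip{\bar w}{y-\bar y},\qquad
 \Lambda(y):=\frac{\omega(d(x,z(y)))}{\sqrt{1+R^2\norm y^2}} .
\end{equation}
By \eqref{eq:logomega}, $0\le(\log\omega)'\le R$ on $[0,2R]$. Hence the
logarithms of the numerator and of the denominator of $\Lambda$ are both
$R^2$-Lipschitz on $K$.

If $\max_KJ=0$, then $\bar y$ is a maximizer. Otherwise, let $y$ be a
maximizer, and suppose that $t:=|y_l|>0$ for some $l\ge j+2$. Choose $i\le j$
with $|\bar w_i|=\norm{\bar w}_\infty>0$. Put $\beta:=1/(4N)$ and
\[
 y':=y-y_le_l+t(1-\beta)e_{j+1}+t\beta\operatorname{sign}(\bar w_i)e_i .
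\]
Then $\norm{y'}_1\le\norm y_1$, and the weighted sum in the definition of $K$
changes by at least $t(c_{j+1}-c_l-4\beta)\ge0$. So $y'\in K$. Moreover,
\[
 \norm{y'-y}\le2t,\qquad\ip{\bar w}{y'-y}=t\beta\norm{\bar w}_\infty,\qquad
 0<\ip{\bar w}{y-\bar y}\le2\norm{\bar w}_\infty .
\]
Since $R^2\le\beta/16$, we obtain
\[
 \log\frac{J(y')}{J(y)}\ge\log\Bigl(1+\frac{t\beta}2\Bigr)-4R^2t
 >\frac{t\beta}4-4R^2t\ge0 .
\]
This contradicts the maximality of $y$ and proves the claim.

We now choose the frame while the method runs. We may assume that it makes
exactly $k$ calls. Fix $o$ and $E_1$. When the $j$th direction $w_j$ is
submitted, choose $E_{j+1}$ orthogonal to $o,E_1,\dots,E_j,w_1,\dots,w_j$.
After the last call, complete the frame with vectors orthogonal to all $k$
directions. This is possible because $n\ge N+k+1$.

Suppose the first $j-1$ endpoints lie in $z(K_j)$. By Lemma~\ref{lem:hull}, so
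does the $j$th base point. The function \eqref{eq:J} does not depend on the
later choices of frame vectors. The claim therefore supplies an answer with
endpoint in $z(K_{j+1})$ that is valid for every such completion.

By induction, the output is $z(y)$ with $y\in K_{k+1}$. Then
$1\le\sum_ic_iy_i\le2\sqrt{k+1}\,\norm y$. On the other hand, $K$ contains
$(1/N,\dots,1/N)$, whose squared norm is $1/N$. Since
$d(z(y),o)=\arctan(R\norm y)$ and $\frac34s^2\le\arctan^2s\le s^2$ for
$0\le s\le\frac12$, the error is at least
\[
 \frac{LR^2}2\Bigl(\frac3{16(k+1)}-\frac1{16(k+1)}\Bigr)
 =\frac{LR^2}{16(k+1)} .
\]
Substituting the value of $R$ gives the stated bound.
\end{proof}

\subsection{Zero and negative curvature}

In hyperbolic space the oracle can again be answered at vertices. The argument
of~\cite{Jaggi,Lan}, which is the case $\kappa=0$ below, then carries over.

\begin{proposition}\label{prop:hyperbolic}
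If $-1\le\kappa D^2\le0$, then $\mathcal E_k(\kappa,L,D)\ge LD^2/(72(k+1))$.
\end{proposition}

\begin{proof}
After rescaling, either $\kappa=0$, or $\kappa=-1$ and $D\le1$. We first show
that on a polytope, $\A(x,w)$ contains $0$ or the logarithm of a vertex. It
suffices to show that $\{z:\ip w{\Log_xz}\le g\}$ is convex for each $g\ge0$.
This is clear for $\kappa=0$.

For $\kappa=-1$, use Klein coordinates $y$ centered at $x$, in which geodesics
are straight. The set becomes
\[
 \{y:\norm y<1,\ \ip wy\le g\,\varphi(\norm y)\},\qquad
 \varphi(t):=\frac t{\artanh t}.
\]
We have $\varphi'(\tanh s)=(s-\sinh s\cosh s)/s^2$, a power series in $s$ with
nonpositive coefficients. So $\varphi$ is nonincreasing and concave on
$[0,1)$. Hence $\varphi(\norm y)$ is concave in $y$, and the set is convex.

Now use Cartesian or Klein coordinates centered at a point $o$. Let
$N:=2(k+1)$ and $R:=D/3$. Take $\X:=\operatorname{conv}\{Re_1,\dots,Re_N\}$,
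$x_{\rm in}:=Re_1$ and $f:=\frac L4d(\cdot,o)^2$. The set lies within distance
$D/2$ of $o$. Inequality \eqref{eq:model} holds; in the hyperbolic case, the
Hessian eigenvalues at distance $t\le\frac12$ are $L/2$ and
$\frac L2t\coth t\le L$.

Answer each call with $0$ or a vertex. By Lemma~\ref{lem:hull}, the output $y$
lies in a face with at most $k+1$ vertices, so $\norm y^2\ge R^2/(k+1)$. The
barycenter of $\X$ has squared norm $R^2/N$. The squared distance from $o$ is
$\norm y^2$ or $\artanh^2\norm y$. As a function of $\norm y^2$, it has
derivative at least $1$. The error is therefore at least $LR^2/(8(k+1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For every $\kappa$, the RFW method with steps $2/(j+2)$, $j\ge0$, has error at
most $2LD^2/(k+1)$ after $k$ calls; see~\cite{WS} and
\cite[Theorem~3.3]{Chen}. With Proposition~\ref{prop:hyperbolic}, this settles
the case $\kappa\le0$.

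For $\kappa>0$, rescale to the unit sphere. This replaces $(L,D)$ by
$(L/\kappa,\sqrt\kappa D)$. Algorithm~\ref{alg} produces $x_{k-1}$ after $k$
calls, with error at most $6k_0^2L/(\kappa k^2)$. Taking the better of the two
methods and comparing with Proposition~\ref{prop:sphere} shows that
$\mathcal E_k$ has order $L\min\{D^2/k,1/(\kappa k^2)\}$. This is within a
factor of two of the expression in the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On the sphere, every compact convex set without antipodal points satisfies a
scaling inequality with the gap as its modulus. As a result, the RFW oracle
supports the rate $O(k^{-2})$ for all smooth geodesically convex objectives,
and no deterministic method improves this order uniformly in the dimension.
The optimal error changes from order $1/k$ to order $1/k^2$ after about
$1/(\kappa D^2)$ calls. No such change occurs in flat or hyperbolic space.

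These results count exact oracle calls. A spherical call may cost more than a
Euclidean linear minimization (Remark~\ref{rem:triangle}). It is still weaker
than a metric projection, which would solve the instance in
Proposition~\ref{prop:sphere} in one step. The constants in
\eqref{eq:parameters} are large, and we make no claim about practical
performance. We do not know whether randomization changes the optimal order,
or whether Theorem~\ref{thm:scaling} has an analogue in variable positive
curvature.

\appendix
\section{A sequence lemma}

\begin{lemma}\label{lem:sequence}
Let $\Omega\ge1$, let $\theta_k$ be given by \eqref{eq:parameters}, and let
$t_k=\theta_k/(8\Omega)$. Fix $k\ge0$. Suppose that real numbers
$h_i,q_i,s_i$, $i\in\{k,k+1\}$, satisfy \eqref{eq:rec1}, \eqref{eq:rec2} and
$s_k\le q_k$. Put $V_i:=h_i+\frac12q_i^2-t_is_i+t_i^2$. If
$V_k\le\theta_k^2$, then $V_{k+1}\le\theta_{k+1}^2$.
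\end{lemma}

\begin{proof}
Put $j:=k+1+k_0$, $\theta:=\theta_k=a/(j-1)$, $t:=t_{k+1}=6\Omega/j$ and
$\beta:=t/(2\Omega)=3/j$. Then $\beta\le\theta/16$ and $2\Omega t\le\theta/4$.
Subtracting $t$ times \eqref{eq:rec2} from \eqref{eq:rec1} gives
\[
 V_{k+1}\le(1-\beta)h_k+\Bigl(\frac12-\frac\theta4\Bigr)q_k^2
 -(1-\theta)ts_k+t^2 .
\]
Let $\Delta:=(1-\beta)t_k-(1-\theta)t$. We have $\Delta\ge0$, because
$t_k\ge t$ and $\beta\le\theta\le1$. We have $\Delta\le\theta t$, because
$(1-\beta)t_k=t(j-3)/(j-1)\le t$. Thus $\Delta s_k\le\theta t|q_k|$, and
\begin{align*}
 V_{k+1}-(1-\beta)V_k
 &\le-\Bigl(\frac\theta4-\frac\beta2\Bigr)q_k^2+\Delta s_k
   +t^2-(1-\beta)t_k^2\\
 &\le\theta\Bigl(t|q_k|-\frac7{32}q_k^2\Bigr)+\beta t^2
 \le\Bigl(\frac87+\frac1{16}\Bigr)\theta t^2 .
\end{align*}
Since $\theta\le1.1\,a/j$, the last expression is at most
$\frac43at^2/j=a^2/j^3$. Therefore
\[
 V_{k+1}\le a^2\Bigl(\frac{j-3}{j(j-1)^2}+\frac1{j^3}\Bigr)
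 \le\frac{a^2}{j^2}=\theta_{k+1}^2,
\]
where the second inequality is equivalent to $j^2(j-3)\le(j-1)^3$.
\end{proof}

\end{document}
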